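# The Price of Risk Awareness in Offline Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs to optimize a risk functional instead of the expected reward when the context distribution, the behavior policy and the policy class are all held fixed. Worst-case analyses find no cost. We show that there is one, caused by poor overlap on contexts where the candidate policies *agree*, and we compute it.

Let $\eta$ be the accuracy to which a single policy can be evaluated, and let $\Delta$ be the largest probability that two policies disagree. With no overlap or complexity assumption, the minimax regret is the expected-reward regret, up to one logarithmic factor, plus a price that we determine up to constants. The price is $0$ for entropic risk, $\eta\min\{\eta,\Delta\}$ for risk-seeking mean–variance, $\eta\Delta$ for risk-averse mean–variance, and $\min\{\eta,\Delta\}$ for conditional value-at-risk.

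All four values are extremal. A Lipschitz functional is free exactly when it is a nondecreasing transform of an expected utility. Every nondegenerate violation of the independence axiom pays at least the second price, and at least the third if the functional is quasi-convex. No Lipschitz functional pays more than the fourth.

## 1 Introduction

Decision rules in medicine, lending and online services often have to be chosen from records collected under an earlier rule. When the tails of the outcome matter, the expected reward is replaced by a criterion such as mean–variance, entropic risk or conditional value-at-risk (CVaR). Before making this replacement, one would like to know how much accuracy it costs.

Wan, Li and Wu (2026) give a reassuring answer for every risk functional that is Lipschitz in the sup norm on cumulative distribution functions (CDFs). Their pessimistic learner has regret $\tilde{\mathcal O}(\sqrt{d_\Pi/(n\beta_{\inf})})$, where $d_\Pi$ is the Natarajan dimension of the policy class and $\beta_{\inf}$ is the overlap of the optimal policy. This is also the minimax rate for the mean (Jin et al., 2025). That comparison is between two worst cases. An analyst, however, has one population, one behavior policy and one policy class. We ask whether risk awareness is free *for that design*, and what it costs if it is not.

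One source of cost is easy to describe. Suppose a new guideline prescribes a rarely used treatment to some group, so that all candidate policies agree there. The outcomes of that group cancel from every comparison of means. They do not cancel from a comparison of CVaRs, because they affect where the tail begins. This is the common-consequence effect of Allais (1953). The task is to find its size, and to show that nothing else contributes for arbitrary policy classes and propensities.

Our results are organized around the relation
$$
\text{minimax regret for }\rho\;\approx\;\text{minimax regret for the mean}\;+\;P_\rho(\eta,\Delta),
$$
in which the first term is accurate up to a factor $\log(2n)$ and the second up to constants.

- First, on every design, the mean is the easiest nonconstant Lipschitz functional and CVaR is the hardest, up to that logarithm.
- Second, we characterize the functionals with no price. Every other functional is unlearnable on some design where the mean is learnable at rate $n^{-1/2}$.
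- Third, we prove that under a nondegeneracy condition there is no price strictly between $0$ and $\eta\min\{\eta,\Delta\}$.
- Finally, we determine $P_\rho$ for mean–variance, and for convex and concave distortion risks with bounded curvature at the endpoints.

### 1.1 Related Works

**Offline policy learning.** Jin et al. (2025) obtain worst-case optimal rates for the mean under overlap of the optimal policy. For a fixed behavior policy, Ma et al. (2021) determine the minimax error of evaluating one policy in a multi-armed bandit. Di et al. (2026) characterize offline bandit learning over convex reward classes up to logarithmic factors. Liu et al. (2026) learn with a clipping threshold chosen for each policy. All of these works concern expected reward.

Our bounds for the mean serve as a baseline and combine established ideas: chaining with level-dependent truncation and distances (Ossiander, 1987; Talagrand, 2021), local packing (Birgé, 1983; Yang and Barron, 1999), and minimum-distance fitting (Yatracos, 1985).

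**Risk-aware policy learning.** Off-policy CDF estimation was developed by Chandak et al. (2021) and Huang et al. (2021), and applied to learning by Wan, Li and Wu (2026), the work closest to ours. Regret bounds are also known for rank-dependent welfare (Kitagawa and Tetenov, 2021), risk-averse welfare (Burgh and Melo, 2026) and optimized certainty equivalents (Wang et al., 2026). Kock et al. (2022) treat Lipschitz targets in experiments and explain why mixtures of treatments matter. To our knowledge, none of these works compares a risk functional with the mean on an arbitrary fixed design.

**Dependence across groups.** Leqi and Kennedy (2021) observe that, under a marginal median criterion, the optimal treatment of one group can depend on the outcomes of another. We quantify the statistical cost of such dependence. The representation in Theorem 2(a) is a variant of the expected-utility theorem (Herstein and Milnor, 1953), proved through the local utilities of Machina (1982).

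## 2 Preliminaries

We fix the model, introduce the relevant property of a risk functional, and define three numbers that summarize a design.

**Contextual bandit.** Contexts lie in a standard Borel space $\mathcal X$, there are $K$ actions, and rewards lie in $[0,1]$. We observe $n$ independent triples with $X_i\sim\mathbb P_X$, $A_i\sim\beta(X_i,\cdot)$ and $Y_i\sim G(\cdot\mid X_i,A_i)$. The *environment* $G$ is an arbitrary unknown family of conditional CDFs. Propensities may vanish.

Let $\Pi$ be a countable class of deterministic policies. A *design* is a tuple $(\mathbb P_X,\beta,\Pi,n)$, and it is known to the learner. Corollary 4.3 removes the knowledge of $\mathbb P_X$.

**Policy learning under risk functionals.** We identify a policy with its action probabilities $\pi(x,a)$, and write $\pi(x)$ for the action of a deterministic policy. For a function $f(x,a)$ with values in $[-1,1]$, put
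$$
F_G^f(t)=\mathbb E\sum_a f(X,a)\,G(t\mid X,a).
$$
We omit the subscript for the true environment. Thus $F^\pi$ is the reward CDF of $\pi$. Writing $\rho_\pi=\rho(F^\pi)$, the minimax regret of the design is
$$
\mathfrak R(\rho)=\inf_{\hat\pi}\sup_G\ \mathbb E\Big[\sup_{\pi\in\Pi}\rho_\pi-\rho_{\hat\pi}\Big].
$$
The infimum is over possibly randomized learners with values in $\operatorname{conv}\Pi$, the set of finite mixtures of policies in $\Pi$.

**Lipschitz risk functionals.** Throughout, $|\rho(F)-\rho(F')|\le L\|F-F'\|_\infty$ for all laws on $[0,1]$, and laws are identified with their CDFs. For a finite set $S$ with $\{0,1\}\subset S\subset[0,1]$, let $\Sigma_S$ be the open simplex of laws with support $S$. A *direction* is a signed measure on $S$ of total mass zero. By Rademacher's theorem, $\rho$ has a derivative $D\rho$ almost everywhere on $\Sigma_S$.

**Definition 2.1.** A *reversal* of $\rho$ consists of two points of differentiability $F_+,F_-$ in some $\Sigma_S$ and a direction $V$ such that
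$$
D\rho(F_+)V>0>D\rho(F_-)V.
$$
It is *regular* if $F_\pm$ lie in an open convex set $O\subset\Sigma_S$ that admits a direction $W$ with
$$
\rho(F+tW)\ge\rho(F)+t\qquad\text{whenever }t\ge0\text{ and }F,\,F+tW\in O.\tag{1}
$$

In a reversal, the same change of outcomes helps or hurts depending on the rest of the population. Regularity only asks that some other change helps throughout $O$. For example, every reversal is regular if moving mass from reward $0$ to reward $1$ raises $\rho$ at a rate locally bounded away from zero.

**Design complexity.** For $\lambda>0$, define
$$
c_\lambda(x,a)=\frac{\lambda}{\beta(x,a)\vee\lambda},\qquad \|f\|_\lambda=\mathbb E\sum_a c_\lambda(X,a)|f(X,a)|.
$$
Then $c_\lambda\le1$, $\beta c_\lambda\le\lambda$, and $\|f\|_\lambda$ is nondecreasing in $\lambda$. Let $N_\lambda(u)$ be the smallest size of a $u$-net of $\Pi$ in $\|\cdot\|_\lambda$, with centers in $\Pi$.

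For $\pi\in\Pi$, let $\eta(\pi)$ solve $\|\pi\|_{1/(nu)}=u$. The left side is continuous and nonincreasing in $u$, and equals $1$ for $u\le1/n$. The solution is therefore unique and lies in $[1/n,1]$.

**Definition 2.2.** The *comparison radius*, *evaluation radius* and *diameter* of a design are
$$
\epsilon_\star=\inf\{u>0:\ \log N_\lambda(u)\le n\lambda u\ \text{ for all }\lambda\in(0,1]\},
$$
$$
\eta=\inf_{\pi\in\Pi}\eta(\pi),\qquad \Delta=\sup_{\pi,\pi'\in\Pi}\mathbb P(\pi(X)\ne\pi'(X)).
$$

We exclude the trivial case $\Delta=0$, so that $0<\epsilon_\star\le2$, and write $\Gamma=\epsilon_\star\log(2n)$. The radius $\epsilon_\star$ ignores contexts on which all policies agree, whereas $\eta$ does not. If some policy has overlap $b$, then $\eta\le(nb)^{-1/2}$.

The letters $C,c$ denote universal positive constants. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend on $\rho$ but never on the design.

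## 3 Chained Risk-Aware Policy Learning

The learner estimates differences between reward CDFs, which can be far more accurate than estimates of the CDFs themselves. It then fits one environment to these estimates and optimizes in it.

### 3.1 Offline Evaluation of Differences

The building block is the importance sampling estimator with clipping level $\lambda$,
$$
\hat F^f_\lambda(t)=\frac1n\sum_{i=1}^n\frac{f(X_i,A_i)}{\beta(X_i,A_i)\vee\lambda}\,\mathbf 1\{Y_i\le t\}.
$$

**Chained estimator.** Let $r=2\epsilon_\star$ and $\lambda_k=2^{-k}$, and let $m$ be the first $k\ge0$ with $n\lambda_kr<\log2$. For $0\le k\le m$, fix an $r$-net $\mathcal N_k$ in $\|\cdot\|_{\lambda_k}$ with $\log|\mathcal N_k|\le n\lambda_kr$. Let $\pi^{(k)}$ be a point of $\mathcal N_k$ nearest to $\pi$. The last net contains a single policy, and we estimate $F^\pi-F^{\pi^{(m)}}$ by
$$
\hat D^\pi=\sum_{k=1}^m\hat F_{\lambda_k}^{\,\pi^{(k-1)}-\pi^{(k)}}.
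$$
Levels with many links are clipped heavily, and levels with few links are clipped lightly.

**Fitted environment.** Fix $\pi^\circ\in\Pi$ with $\eta(\pi^\circ)\le2\eta$, and let $\lambda^\circ=1/(n\eta(\pi^\circ))$. The misfit of an environment $G'$ is
$$
J(G')=\sup_{\pi\in\Pi}\frac{\|F_{G'}^{\pi-\pi^\circ}-(\hat D^\pi-\hat D^{\pi^\circ})\|_\infty}{\Gamma}\ \vee\ \frac{\|F_{G'}^{\pi^\circ}-\hat F_{\lambda^\circ}^{\pi^\circ}\|_\infty}{\eta}.
$$
Choose $\tilde G$ with $J(\tilde G)\le\inf J+1$. This can be done measurably: rounding rewards down to $\{0,Y_1,\dots,Y_n\}$ does not increase $J$, so it suffices to search a countable dense family of kernels on that set.

### 3.2 Plug-in Policy Learning

Put $\tilde F^\pi=F^\pi_{\tilde G}$ and $\tilde\rho_\pi=\rho(\tilde F^\pi)$. The learner returns a policy $\tilde\pi$ that maximizes $\tilde\rho_\pi$ over $\Pi$ to within $L\Gamma$. In the concave cases of Theorem 4, it maximizes over $\operatorname{conv}\Pi$ instead.

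**Proposition 1.** *Let $Z\ge1\vee(J(G)+J(\tilde G))$. For all $\pi,\pi'\in\operatorname{conv}\Pi$,*
$$
\|F^{\pi-\pi'}-\tilde F^{\pi-\pi'}\|_\infty\le2Z\Gamma,\qquad \|F^\pi-\tilde F^\pi\|_\infty\le Z(\Gamma+\eta),\tag{2}
$$
$$
|(\rho_\pi-\rho_{\pi'})-(\tilde\rho_\pi-\tilde\rho_{\pi'})|\le2LZ(\Gamma+\eta\wedge\Delta).\tag{3}
$$

*Proof.* The triangle inequality gives (2) on $\Pi$, and linearity extends it to mixtures. By the second bound in (2), the left side of (3) is at most $2LZ(\Gamma+\eta)$. It is also at most $2L\Delta$, because $\|F^\pi_{G'}-F^{\pi'}_{G'}\|_\infty\le\Delta$ in every environment $G'$. ∎

## 4 Theoretical Results

We begin with bounds valid for every Lipschitz functional, then decide which functionals are free, and finally compute exact prices. The lower bounds in Theorems 1, 3 and 4 hold even if the learner may return an arbitrary randomized policy.

### 4.1 Bounds for All Lipschitz Functionals

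**Theorem 1.** *For every nonconstant $L$-Lipschitz $\rho$ and every design,*
$$
\epsilon_\star\lesssim\mathfrak R(\rho)\le CL\,(\Gamma+\eta\wedge\Delta).
$$
*For the mean, $c\,\epsilon_\star\le\mathfrak R(\mathrm{mean})\le C\Gamma$.*

Appendix B.1 contains the proof. The theorem motivates the following terminology. We say that $\rho$ has *price* $P$ if, on every design,
$$
\epsilon_\star+P(\eta,\Delta)\ \lesssim\ \mathfrak R(\rho)\ \lesssim\ \epsilon_\star\log(2n)+P(\eta,\Delta).\tag{4}
$$
In that case $\mathfrak R(\rho)$ has the order of $\mathfrak R(\mathrm{mean})+P(\eta,\Delta)$, up to a factor $\log(2n)$. It has exactly the order of $P(\eta,\Delta)$ whenever this exceeds $\mathfrak R(\mathrm{mean})\log(2n)$.

### 4.2 Functionals with No Price

**Theorem 2.** *Let $\rho$ be $L$-Lipschitz.*

*(a) If $\rho$ has no reversal, then $\rho(F)=\varphi(\int u\,dF)$ for a nondecreasing function $\varphi$ and a function $u$ of bounded variation. On every design,*
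$$
\mathfrak R(\rho)\le L\,\mathfrak R(\mathrm{mean}).
$$

*(b) If $\rho$ has a reversal, then it has no such representation. There is a fixed triple $(\mathbb P_X,\beta,\Pi)$ with two contexts and two policies for which, for all $n$,*
$$
\mathfrak R(\mathrm{mean})\le2/\sqrt n\qquad\text{and}\qquad\mathfrak R(\rho)\gtrsim1.
$$

This is proved in Appendix B.2. Entropic risk falls under (a). Part (b) uses one special design, but a regular reversal has a cost on every design.

**Theorem 3.** *If $\rho$ has a regular reversal, then on every design*
$$
\mathfrak R(\rho)\gtrsim\epsilon_\star+\eta\,(\eta\wedge\Delta).
$$
*If $\rho$ is also quasi-convex as a function of the CDF, then $\mathfrak R(\rho)\gtrsim\epsilon_\star+\eta\Delta$.*

The proof, in Appendix B.3, needs no smoothness beyond Lipschitz continuity. It converts a reversal between two distant laws into a quantitative reversal between two laws that the data cannot distinguish.

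### 4.3 Exact Prices

A distortion risk has the form $\rho_g(F)=\int_0^1g(1-F(t))\,dt$, where $g$ is Lipschitz and nondecreasing, with $g(0)=0$ and $g(1)=1$. Call $g$ *admissible* if it is convex or concave, is not affine, and the measure $|g''|$ on $(0,1)$ has a bounded density near $0$ and near $1$. Its price is governed by the concentration function
$$
\kappa_g(t)=\sup_s|g''|([s,s+t]).
$$

**Theorem 4.** *In the sense of (4), the following functionals have the stated prices.*

| Functional | Price |
|---|---|
| $\rho_g$, with $g$ admissible and convex | $(\eta\wedge\Delta)\,\kappa_g(\eta\vee\Delta)$ |
| $\rho_g$, with $g$ admissible and concave | $(\eta\wedge\Delta)\,\kappa_g(\eta)$ |
| CVaR of either tail, at any level in $(0,1)$ | $\eta\wedge\Delta$ |
| $\mathbb EY+\alpha\operatorname{Var}Y$, with $\alpha<0$ | $\eta\Delta$ |
| $\mathbb EY+\alpha\operatorname{Var}Y$, with $\alpha>0$ | $\eta\,(\eta\wedge\Delta)$ |

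See Appendix B.4 for the proof. The last two rows show that both bounds of Theorem 3 are attained. Intermediate prices occur as well: if $|g''|$ has density proportional to $|s-1/2|^{q-1}$ with $q\in(0,1)$, then $\kappa_g(t)\asymp t^q$ for $t\le1$.

The CVaR row attains the price allowed by Theorem 1. The two theorems therefore give the following comparison.

**Corollary 4.1.** *For every nonconstant $L$-Lipschitz $\rho$ and every design,*
$$
\frac{\mathfrak R(\mathrm{mean})}{\log(2n)}\ \lesssim\ \mathfrak R(\rho)\ \le\ CL\log(2n)\,\mathfrak R(\mathrm{CVaR}_{1/2}).
$$

**Remark 4.1.** The prices separate even when every policy has overlap. Take two contexts and two policies. In a context of probability $p=n^{-0.1}$, the policies take different actions, each with propensity $1/2$. In the other context, they take the same action, with propensity $n^{-0.6}$.

For large $n$, we have $\epsilon_\star\asymp\sqrt{p/n}$, $\eta\asymp n^{-0.2}$ and $\Delta=p$. Also $\mathfrak R(\mathrm{mean})\le2\sqrt{p/n}$, as shown in Appendix B.2. Up to constants, the minimax regrets are as follows.

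| Mean, entropic risk | Risk-seeking mean–variance | Risk-averse mean–variance | CVaR |
|---|---|---|---|
| $n^{-0.55}$ | $n^{-0.4}$ | $n^{-0.3}$ | $n^{-0.2}$ |

The overlap-based bound of Wan, Li and Wu (2026) gives $\tilde{\mathcal O}(n^{-0.2})$ in all four cases.

### 4.4 Pessimism and Unknown Context Distributions

A few poorly covered policies can make $\epsilon_\star$ large. Pessimism confines their effect. Subscripts $j$ below refer to the class $\Pi_j$, with $\Gamma_j=0$ if $\Delta_j=0$.

**Corollary 4.2.** *Let $\Pi_1\subset\dots\subset\Pi_M$ be nonempty, and let $\delta\in(0,1)$ and $\zeta>0$. There is a learner with values in $\Pi_M$ such that, with probability at least $1-\delta$, simultaneously for all $j$,*
$$
\sup_{\pi\in\Pi_j}\rho_\pi-\rho_{\tilde\pi}\le CL\log(2M/\delta)\,(\Gamma_j+\eta_j\wedge\Delta_j)+\zeta.
$$

For CVaR, the factor $\Gamma_j+\eta_j\wedge\Delta_j$ is within a logarithm of the minimax regret of $\Pi_j$ alone. One may take $\Pi_j$ to be the policies with overlap at least $2^{-j}$, which gives a guarantee requiring overlap only for the optimal policy.

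**Corollary 4.3.** *Suppose $\Pi$ has Natarajan dimension $d_\Pi<\infty$. A learner that does not know $\mathbb P_X$ attains the upper bounds of Theorems 1 and 4, with an additional term of order*
$$
\log(2n)\sqrt{d_\Pi\log(2nK)/n}.
$$

The additional term does not involve the propensities. Both corollaries are proved in Appendix B.5.

## 5 Conclusion

On a fixed design, risk awareness costs at most a logarithmic factor and the evaluation of one policy. Transforms of expected utility never need that evaluation, CVaR needs it in full, and smoother criteria need it at a discount determined by their curvature.

The analysis has limitations. We do not know whether the logarithm in the comparison with the mean is necessary. Our constants depend on $\rho$, so they do not describe extreme tail levels, and Theorem 4 excludes distortions with unbounded curvature at an endpoint. The learner is not designed to be computationally efficient.

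## Appendix A Common Risk Functionals

**Mean–variance.** Let $m_1=\int_0^1(1-F(t))\,dt$ and $m_2=\int_0^12t(1-F(t))\,dt$. Then
$$
\mathbb EY+\alpha\operatorname{Var}Y=m_1+\alpha m_2-\alpha m_1^2.
$$
This is convex in $F$ for $\alpha<0$ and concave for $\alpha>0$. The formula extends to bounded measurable functions $F$ and is Lipschitz on bounded sets.

On $\Sigma_{\{0,1/2,1\}}$, the pair $(m_1,m_2)$ is an affine coordinate system. For $\alpha\neq0$, the gradients $(1-2\alpha m_1,\alpha)$ at two different values of $m_1$ are linearly independent, which yields a reversal. It is regular, with $W=(0,1/\alpha)$.

**Entropic risk.** The functional $\alpha^{-1}\log\mathbb Ee^{\alpha Y}$ is an increasing function of $\int u\,dF$, where $u(y)=e^{\alpha y}/\alpha$.

**Distortion risks.** We extend an admissible $g$ to $\mathbb R$ using its one-sided slopes at $0$ and $1$. This adds no mass to $|g''|$, and makes $\rho_g$ Lipschitz on all bounded measurable functions.

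Upper-tail CVaR has $g(s)=\min\{s/(1-\alpha),1\}$, and lower-tail CVaR has $g(s)=(s-1+\alpha)_+/\alpha$. In both cases $|g''|$ is a single interior atom, so $\kappa_g$ is constant. Gini welfare has $g(s)=s^2$, and hence price $\eta\Delta$.

## Appendix B Proofs for Section 4

### B.1 Proof of Theorem 1

*Upper bounds.* Proposition 1 applies with $Z=2J(G)+1$, and Lemma B.1 gives $\mathbb EZ^2\le C$. By (3), the regret of $\tilde\pi$ is at most $L\Gamma+2LZ(\Gamma+\eta\wedge\Delta)$. For the mean, linearity and the first bound in (2) give $\Gamma+2Z\Gamma$ instead.

*Lower bound, Step I: a local packing.* Fix $0<\epsilon<\epsilon_\star$, and choose $\lambda$ with $\log N_\lambda(\epsilon)>n\lambda\epsilon$. Distances in this proof are measured in $\|\cdot\|_\lambda$.

Let $M(u)$ be the supremum of the sizes of subsets of $\Pi$ that lie in a ball of radius $2u$ and have pairwise distances greater than $u$. A maximal such subset of a ball is a $u$-net of it, so $N_\lambda(u)\le M(u)N_\lambda(2u)$. Since $N_\lambda(u)=1$ for $u\ge2$, some $j\ge0$ satisfies $\log M(2^j\epsilon)>2^{-j-1}n\lambda\epsilon$.

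Setting $u=2^j\epsilon$, we obtain policies $\pi_1,\dots,\pi_M\in\Pi$, with $2\le M<\infty$, such that
$$
u<\|\pi_i-\pi_k\|_\lambda\le4u\quad(i\ne k),\qquad \log M>\frac{n\lambda\epsilon^2}{2u}.
$$

*Step II: environments.* Choose laws $H_0,H_1$ with $\rho(H_0)<\rho(H_1)$. Put $H_s=(1-s)H_0+sH_1$ and $\phi(s)=\rho(H_s)$. As $\phi$ is Lipschitz, it has a derivative $\ell>0$ at some $s_0\in(0,1)$. Fix $c_1>0$ such that $[s_0-2c_1,s_0+2c_1]\subset(0,1)$ and
$$
|\phi(s_0+t)-\phi(s_0)-\ell t|\le\ell|t|/100\qquad\text{for }|t|\le2c_1.\tag{5}
$$

Let $q=c_1\epsilon/u\le c_1$. In environment $i$, the reward law at $(x,a)$ is $H_{s_i(x,a)}$, where
$$
s_i=s_0+q\{c_\lambda(2\pi_i-1)-\|\pi_1\|_\lambda\}.
$$
Note that $|s_i-s_0|\le2c_1$. Because $\pi_i$ takes only the values $0$ and $1$, every randomized policy $\pi$ satisfies $\pi(2\pi_i-1)=\pi_i-|\pi-\pi_i|$. Its reward law is therefore $H_s$, with
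$$
s=s_0+b_i-q\|\pi-\pi_i\|_\lambda,\qquad b_i=q(\|\pi_i\|_\lambda-\|\pi_1\|_\lambda).
$$
Since $|b_i|\le4qu$, inequality (5) yields
$$
\rho_{\pi_i}-\rho_\pi\ge\ell q\,\big(0.99\|\pi-\pi_i\|_\lambda-0.08u\big).\tag{6}
$$

*Step III: testing.* By data processing from Bernoulli laws, $\mathrm{KL}(H_s,H_{s'})\le(s-s')^2/(s'(1-s'))$. Using $\beta c_\lambda^2\le\lambda c_\lambda$, the laws $\mathbb P_i$ of the data satisfy
$$
\mathrm{KL}(\mathbb P_i,\mathbb P_k)\lesssim nq^2\lambda\|\pi_i-\pi_k\|_\lambda\le8c_1^2\log M.
$$
Decrease $c_1$, depending only on $\rho$, so that these divergences are at most $\frac18\log M$.

Apply Lemma C.1 to the test that selects the $\pi_i$ nearest to the learner's output $\hat\pi$. An error under $\mathbb P_i$ implies $\|\hat\pi-\pi_i\|_\lambda\ge u/2$. Thus $\mathbb E_i\|\hat\pi-\pi_i\|_\lambda\ge u/6$ for some $i$. By (6), the expected regret there is at least $\ell qu/12=\ell c_1\epsilon/12$. Let $\epsilon\uparrow\epsilon_\star$. ∎

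**Lemma B.1.** *In every environment, $\mathbb E\exp(J(G)/C)\le2$.*

*Proof.* Fix $1\le k\le m$ and put $h_k=n\lambda_kr$. Minimality of $m$ gives $h_k\ge(\log2)/2$. There are at most $\exp(3h_k)$ links $f=\pi^{(k-1)}-\pi^{(k)}$, and each satisfies
$$
\|f\|_{\lambda_k}\le\|\pi^{(k-1)}-\pi\|_{\lambda_{k-1}}+\|\pi-\pi^{(k)}\|_{\lambda_k}\le2r.
$$
Let $Z_k$ be the largest value of $\|\hat F^f_{\lambda_k}-F^f\|_\infty$ over these links. Summing the bound of Lemma B.2 over them gives
$$
\mathbb E\exp\big(h_kZ_k/(2r)\big)\le4\exp(6h_k)\le\exp(10h_k).
$$
Hence $\mathbb P(Z_k>r(20+x))\le e^{-x/6}$ for $x\ge0$, so the subexponential Orlicz norm of $Z_k$ is at most $Cr$.

Since $c_\lambda\equiv1$ at $\lambda=1$, we have $\|F^\pi-F^{\pi^{(0)}}\|_\infty\le r$. It follows that
$$
\sup_{\pi\in\Pi}\|\hat D^\pi-F^{\pi-\pi^{(m)}}\|_\infty\le r+\sum_{k=1}^mZ_k.
$$
The right side has Orlicz norm at most $C(m+1)r\le C\Gamma$, because $r\le4$. This controls the first term of $J(G)$, since $\pi^{(m)}$ does not depend on $\pi$.

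For the second term, Lemma B.2 with $f=\pi^\circ$ and $\lambda=\lambda^\circ$ gives
$$
\mathbb E\exp\Big(\frac{\|\hat F^{\pi^\circ}_{\lambda^\circ}-F^{\pi^\circ}\|_\infty}{2\eta(\pi^\circ)}\Big)\le4e^{3/2}.\qquad∎
$$

**Lemma B.2.** *For $|f|\le1$ and $\lambda>0$,*
$$
\mathbb E\exp\Big(\frac{n\lambda}2\|\hat F^f_\lambda-F^f\|_\infty\Big)\le4\exp\Big(\frac32n\lambda\|f\|_\lambda\Big).
$$

*Proof.* The bias is at most $\|f\|_\lambda$, because $0\le1-\beta/(\beta\vee\lambda)\le c_\lambda$.

Put $\omega_i=(fc_\lambda)(X_i,A_i)$. Then $n\lambda\hat F^f_\lambda(t)=\sum_i\omega_i\mathbf 1\{Y_i\le t\}$, with $|\omega_i|\le1$ and $\sum_i\mathbb E\omega_i^2\le n\lambda\|f\|_\lambda$. Symmetrization with independent random signs $\varepsilon_i$ gives
$$
\mathbb E\exp\Big(\frac{n\lambda}2\|\hat F^f_\lambda-\mathbb E\hat F^f_\lambda\|_\infty\Big)\le\mathbb E\exp\Big(\sup_t\Big|\sum_i\varepsilon_i\omega_i\mathbf 1\{Y_i\le t\}\Big|\Big).
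$$
As in Huang et al. (2021) and Wan, Li and Wu (2026), condition on the data and sort by reward. The supremum is then at most the largest absolute partial sum $|T_k|$ of independent symmetric variables. Lévy's inequality, $\mathbb P(\max_k|T_k|>x)\le2\mathbb P(|T_n|>x)$, bounds the right side by
$$
2\,\mathbb Ee^{|T_n|}\le4\prod_i\mathbb E\cosh\omega_i\le4\exp(n\lambda\|f\|_\lambda).
$$
Here we used $\cosh x\le1+x^2$ for $|x|\le1$. Adding the bias proves the claim. ∎

### B.2 Proof of Theorem 2

*Part (a), Step I: finite supports.* We may assume that $\rho$ is nonconstant. Finitely supported laws are dense in the sup norm, by quantile approximation. Hence $\rho$ is nonconstant on some $\Sigma_{S_0}$, and by continuity on $\Sigma_S$ for every $S\supset S_0$.

Two nonzero linear forms that are not positive multiples of each other take strictly opposite signs on some direction. So all derivatives of $\rho$ on $\Sigma_S$ are nonnegative multiples of a single form $V\mapsto\int u_S\,dV$.

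By Fubini's theorem and continuity, $\rho$ is nondecreasing along every direction $V$ with $\int u_S\,dV\ge0$. Therefore $\rho(F)=\varphi_S(\int u_S\,dF)$ on the closed simplex, with $\varphi_S$ nondecreasing. Restricting to the segment between the point masses at a minimizer and a maximizer of $u_S$ shows that $\varphi_S$ is Lipschitz.

If $S_0\subset S\subset S'$, a nonzero derivative on $\Sigma_S$ is nonnegative on the half-space $\{V:\int u_{S'}\,dV\ge0\}$. Thus $u_{S'}|_S$ is a positive affine image of $u_S$. Normalize all the $u_S$ to agree at two points where $u_{S_0}$ takes different values. They then combine into one function $u$ on $[0,1]$. The $\varphi_S$ combine into one nondecreasing, locally Lipschitz $\varphi$ on the convex hull of the range of $u$. The representation holds for all finitely supported laws.

*Step II: the Lipschitz constant.* Let $t$ be an interior point at which $\varphi$ is differentiable. For every sufficiently large $S=\{y_1<\dots<y_k\}$, some $F\in\Sigma_S$ has $\int u\,dF=t$.

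Let $V$ be the direction whose CDF at $y_i$ is $-\operatorname{sign}(u(y_{i+1})-u(y_i))$ for $i<k$. Differentiating $\rho$ at $F$ along $V$ and summing by parts gives
$$
\varphi'(t)\sum_{i<k}|u(y_{i+1})-u(y_i)|\le L.
$$
Thus $\varphi'(t)\operatorname{TV}(u)\le L$, where $\operatorname{TV}$ denotes total variation. Since $\varphi$ is nonconstant, $\operatorname{TV}(u)$ is finite and $\varphi$ is $L/\operatorname{TV}(u)$-Lipschitz. Extend $\varphi$ continuously to the closure of its domain.

The map $F\mapsto\int u\,dF$ is sup-norm continuous, because $u$ is a difference of bounded monotone functions. By density, the representation holds for all laws.

*Step III: reduction.* Run any learner for the mean on the rewards $(u(Y_i)-\inf u)/\operatorname{TV}(u)\in[0,1]$. Its output lies in $\operatorname{conv}\Pi$, so its mean regret is nonnegative. By Step II, its $\rho$-regret is at most $L$ times that regret.

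*Part (b).* A functional of the form in (a) is monotone along each direction, in a sense that does not depend on the starting point. It therefore has no reversal.

Given a reversal $(F_+,F_-,V)$, let $H$ be uniform on $S$, and scale $V$ so that $H\pm V$ are laws. Let $\Pi=\{\pi_+,\pi_-\}$, and define environments $\sigma=\pm1$ as follows.

- In a context of probability $p$, the policies take different actions, each with propensity $1/2$. The action of $\pi_\pm$ has reward law $H\pm V$.
- In the other context, both take an action of propensity zero, whose reward law is $(F_\sigma-pH)/(1-p)$. This is a law for small $p$. The logged action has reward zero.

The data have the same distribution in both environments. A mixture of the two policies has law $F_\sigma+pwV$, where $w\in[-1,1]$ does not depend on $\sigma$. With $\xi=\min_\sigma|D\rho(F_\sigma)V|$, its regret is at least $\xi p(1-\sigma w)-o(p)$, uniformly in $w$. For a small fixed $p$, the two regrets sum to at least $\xi p$. Hence $\mathfrak R(\rho)\ge\xi p/2$ for all $n$.

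For the mean, the shared action cancels. The importance sampling estimate of the difference of the two means is unbiased, with variance at most $4p/n$. Choosing by its sign has expected regret at most $2\sqrt{p/n}$. ∎

### B.3 Proof of Theorem 3

Write $\|\cdot\|$ for the $\ell_1$ norm of a signed measure on $S$. The term $\epsilon_\star$ comes from Theorem 1. For the other term, we construct laws that satisfy the hypothesis of Lemma B.3 below.

*Step I: a path with a slowly tilting direction.* Let $(F_+,F_-,\bar V)$ be a regular reversal, with $O$ and $W$ as in (1). Fix $\gamma>0$ with $D\rho(F_+)(\bar V-\gamma W)>0$. Fix also a compact convex neighborhood $\mathcal K\subset O$ of the segment $[F_-,F_+]$.

For a small constant $c_1$ depending on $\rho$, let $N=\lceil1/(c_1\eta)\rceil$. Let $h=c_1(\eta\wedge\Delta)$ in general, and $h=c_1\Delta$ in the quasi-convex case. For $0\le j\le N$, put
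$$
F_j=F_-+\tfrac jN(F_+-F_-),\qquad V_j=h\big(\bar V-\tfrac jN\gamma W\big).
$$
All laws used below lie in $\mathcal K$ when $c_1$ is small.

Say that $j$ has *type* $\sigma\in\{\pm1\}$ if some center $B\in F_j+[-1,1]V_j$ satisfies
$$
\rho(B+wV_j)\le\rho(B+\sigma V_j)\qquad\text{for all }|w|\le1.
$$
In the quasi-convex case, we additionally require $B=F_j$.

*Step II: the type changes.* Every $j$ has at least one type. Under quasi-convexity, this holds because the maximum over a segment is attained at an endpoint. In general, let $x$ maximize $\rho(F_j+xV_j)$ over $[-2,2]$. Take $\sigma=1$ if $x\ge0$ and $\sigma=-1$ otherwise, and set $B=F_j+(x-\sigma)V_j$.

For small $h$, differentiability at $F_\pm$ shows that $0$ has type $-1$ and $N$ has type $+1$. In general, use the centers $F_0+V_0$ and $F_N-V_N$. Under quasi-convexity, compare the two endpoints of each segment.

Consequently, some $j$ has type $-1$ while $j+1$ has type $+1$. Denote the corresponding centers by $B_-,B_+$, and write $V^-=V_j$ and $V^+=V_{j+1}$.

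*Step III: the tilt gives a margin.* Set
$$
\xi=\frac{h\gamma}{2N},\qquad V=\frac{V^++V^-}2,\qquad Q_\sigma=B_\sigma-\xi W.
$$
Then $V=V^\sigma+\sigma\xi W$, and so
$$
Q_\sigma+wV=B_\sigma+wV^\sigma-(1-\sigma w)\xi W.
$$
By (1) and the definition of type,
$$
\rho(Q_\sigma+wV)\le\rho(B_\sigma+\sigma V^\sigma)-(1-\sigma w)\xi=\rho(Q_\sigma+\sigma V)-(1-\sigma w)\xi.
$$

We have $\|V\|\lesssim h\le c_1\Delta$. We also have $\|Q_+-Q_-\|\lesssim1/N+h$, and the term $h$ is absent in the quasi-convex case. In both cases $\|Q_+-Q_-\|\lesssim c_1\eta$. For small $c_1$, Lemma B.3 gives $\mathfrak R(\rho)\gtrsim\xi\wedge\eta\gtrsim h\eta$. ∎

**Lemma B.3.** *Suppose (1) holds on an open convex set $O\subset\Sigma_S$, and let $\mathcal K\subset O$ be compact and convex. There is $c_0>0$ with the following property on every design. Suppose that $Q_\pm\in\mathcal K$, $\|Q_+-Q_-\|\le c_0\eta$, $\|V\|\le c_0\Delta$, and, for some $\xi\ge0$,*
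$$
\rho(Q_\sigma+\sigma V)-\rho(Q_\sigma+wV)\ge\xi(1-\sigma w)\qquad(\sigma=\pm1,\ |w|\le1).\tag{7}
$$
*Then $\mathfrak R(\rho)\gtrsim\xi\wedge\eta$, even for learners that return arbitrary randomized policies.*

*Proof.* Choose $b>0$ with $\mathcal K-bW\subset O$. Choose $c_0$ so that $2Lc_0\le b$, the closed $2c_0$-neighborhood of $\mathcal K$ lies in $O$, and every atom of every law in $\mathcal K$ has mass at least $4c_0$.

Pick $\pi_+,\pi_-\in\Pi$ that disagree with probability $p\ge\Delta/2$. Let $\eta_+=\eta(\pi_+)\ge\eta$ and $\lambda=1/(n\eta_+)\le1$.

*Case 1: $\|\pi_+-\pi_-\|_\lambda\ge\eta_+/2$.* For $u<\eta_+/4$, we have $\log N_\lambda(u)\ge\log2>n\lambda u$. Hence $\epsilon_\star\ge\eta/4$, and Theorem 1 gives the claim.

*Case 2: $\|\pi_+-\pi_-\|_\lambda<\eta_+/2$.* At least half of $\|\pi_+\|_\lambda=\eta_+$ now comes from contexts where the two policies agree. There is therefore a function $\theta$ supported on those contexts with
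$$
0\le\theta(x)\le c_\lambda(x,\pi_+(x)),\qquad\mathbb E\theta(X)=\eta/2.
$$
It satisfies $n\,\mathbb E[\beta(X,\pi_+(X))\theta(X)^2]\le n\lambda\,\mathbb E\theta(X)\le1$.

Put $Q=(Q_++Q_-)/2$ and $U=(Q_+-Q_-)/\eta$. Environment $\sigma$ has the following reward laws, all of which lie in $O$.

- Where the two policies agree, their common action has law $Q+\sigma\theta(x)U$.
- Where they disagree, the action of $\pi_\pm$ has law $Q\pm V/p$.
- Every other action has law $Q-bW$.

Since $|U|\le Q/4$ atom by atom, the $\chi^2$ divergence between $Q+\theta U$ and $Q-\theta U$ is at most $\theta^2/3$. The two laws of the data thus have KL divergence at most $1/3$. By Pinsker's inequality, their total variation distance is less than $1/2$.

Let $\pi$ be any randomized policy. Form $\pi'$ by moving all probability outside $\{\pi_+(x),\pi_-(x)\}$ to $\pi_+(x)$, and let $q$ be the total probability moved. In either environment,
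$$
F^{\pi'}=F^\pi+qbW+E,\qquad\|E\|\le2c_0q.
$$
The laws $F^\pi$ and $F^\pi+qbW$ lie in $O$ by convexity. Hence $\rho_{\pi'}\ge\rho_\pi+qb-2Lc_0q\ge\rho_\pi$.

Moreover, $F^{\pi'}=Q_\sigma+wV$ for some $w\in[-1,1]$ that does not depend on $\sigma$, and $F^{\pi_\sigma}=Q_\sigma+\sigma V$. By (7), the regrets of $\pi$ in the two environments are nonnegative and sum to at least $2\xi$.

Integrate against the common part of the two laws of the data, which has mass at least $1/2$. One of the two expected regrets is then at least $\xi/2$. ∎

### B.4 Proof of Theorem 4

By Appendix A, the CVaR row is a special case of the first two. For mean–variance put $\kappa(t)=t\wedge1$, and for distortions put $\kappa=\kappa_g$. The claimed price $P$ is then $(\eta\wedge\Delta)\kappa(\eta\vee\Delta)$ in the convex cases and $(\eta\wedge\Delta)\kappa(\eta)$ in the concave cases.

The function $\kappa$ is nondecreasing and bounded, and $\kappa(zt)\le2z\kappa(t)$ for $z\ge1$. Considering the cases $\zeta\le\eta\wedge\Delta$ and $\zeta>\eta\wedge\Delta$ separately gives
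$$
P(z(\eta+\zeta),\Delta+\zeta)\lesssim z^2\big(P(\eta,\Delta)+\zeta\big)\qquad(z\ge1,\ \zeta\ge0).\tag{8}
$$

*Upper bounds.* Let $Z=2J(G)+1$. Fix $\pi\in\Pi$, and put
$$
b=\tilde F^{\tilde\pi},\qquad u=\tilde F^\pi-b,\qquad v=F^{\tilde\pi}-b.
$$
Then $\|u\|_\infty\le\Delta$. By (2), we have $\|v\|_\infty\le1\wedge Z(\Gamma+\eta)$ and $\|F^\pi-(b+u+v)\|_\infty\le2Z\Gamma$. With the extensions of Appendix A, the regret $\rho_\pi-\rho_{\tilde\pi}$ is therefore within $O(Z\Gamma)$ of
$$
\rho(b+u+v)-\rho(b+v).
$$

We bound this difference using Lemma C.2. For a distortion, apply the lemma at each threshold $t$ and integrate. For mean–variance, apply it to $g(m_1)=-\alpha m_1^2$; the affine part of $\rho$ contributes no error. The resulting bound is
$$
\rho(b+u)-\rho(b)\quad\text{(convex cases)},\qquad 2\{\rho(b+u/2)-\rho(b)\}\quad\text{(concave cases)},
$$
plus a term of order $P(Z(\Gamma+\eta),\Delta)$.

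The functions $b+u$ and $b+u/2$ are the fitted CDFs of $\pi$ and $(\pi+\tilde\pi)/2$. By the choice of $\tilde\pi$, the relevant displayed expression is at most $2L\Gamma$. Now (8) and $\mathbb EZ^2\le C$ give $\mathfrak R(\rho)\lesssim\Gamma+P(\eta,\Delta)$.

*Lower bounds.* For mean–variance, these follow from Theorem 3 and Appendix A. For distortions, Theorem 1 supplies the term $\epsilon_\star$, and we use Lemma B.3 for the price.

*Step I: a line through the curvature.* Let $\mu=|g''|$, and let $L_g$ be the Lipschitz constant of $g$. Put $I=(1-\tau,1)$ if $g$ is convex, and $I=(0,\tau)$ if $g$ is concave. Choose $\tau\in(0,1/4)$ so that $\mu([\tau,1-\tau])>0$, $\mu$ has a bounded density outside this interval, and $g'\ge1/2$ on $I$.

Define $\kappa_0(t)=\sup_{s\in[\tau,1-\tau]}\mu([s-t,s+t])$. Covering $[\tau,1-\tau]$ by intervals shows that $\kappa_0(t)\gtrsim t$ for $t\le1$. An interval of length $t$ that misses $[\tau,1-\tau]$ has mass $O(t)$. Therefore $\kappa_0(t)\gtrsim\kappa_g(t)$ for $t\le1$.

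Describe a law on $\{0,1/2,1\}$ by its two survival probabilities $\mathbb P(Y>0)$ and $\mathbb P(Y>1/2)$. Call them $s$ and $s'$, where $s'$ is the larger one in the convex case and the smaller one in the concave case. Then
$$
\rho_g=\tfrac12g(s)+\tfrac12g(s').
$$
Condition (1) holds on $O=\{s'\in I\}$, with a direction $W$ that increases $s'$ only. Let $s_0'$ be the midpoint of $I$, and let
$$
\mathcal K=\{7\tau/8\le s\le1-7\tau/8,\ |s'-s_0'|\le\tau/8\}\subset O.
$$

For $s_0\in[\tau,1-\tau]$ and $\gamma\in[0,2L_g]$, consider the line $x\mapsto(s_0+x,\ s_0'-\gamma x)$, and let $\phi_\gamma(x)$ be the value of $\rho_g$ on it. We use only $|x|\le3c_1$. The constant $c_1$ is chosen so that these points lie in $\mathcal K$ and the norm conditions of Lemma B.3 hold below.

The function $\phi_\gamma$ is convex or concave together with $g$, and $|\phi_\gamma''|\ge\frac12\mu(s_0+\cdot)$ as measures. It is nondecreasing for $\gamma=0$ and nonincreasing for $\gamma=2L_g$. Put $t=c_1\eta$.

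*Step II: convex $g$.* Let $h=c_1\Delta$. Place $Q_\sigma$ at $x=\sigma t$, and let $V$ be the displacement by $h$ along the line. Put
$$
\xi_\sigma=\phi_\gamma(\sigma(t+h))-\phi_\gamma(\sigma(t-h)).
$$
The difference $\xi_+-\xi_-$ is continuous in $\gamma$, nonnegative at $0$, and nonpositive at $2L_g$. Choose $\gamma$ with $\xi_+=\xi_-$. By convexity, (7) holds with $\xi=\xi_+/2$. Also,
$$
\xi_++\xi_-=\int\min\{2(t\wedge h),(t+h-|x|)_+\}\,\phi_\gamma''(dx)\ \ge\ \frac{t\wedge h}2\,\mu\big([s_0-(t\vee h),\,s_0+(t\vee h)]\big).
$$
Choosing $s_0$ to nearly attain $\kappa_0(t\vee h)$ gives $\xi\gtrsim(\eta\wedge\Delta)\kappa_g(\eta\vee\Delta)$.

*Step III: concave $g$.* Let $h=c_1(\eta\wedge\Delta)\le t$. Place $Q_\sigma$ at $x=-2\sigma t$, and again let $V$ be the displacement by $h$.

Let $\xi_+$ be the left derivative of $\phi_\gamma$ at $-t$, and let $\xi_-$ be minus its right derivative at $t$. Both are continuous in $\gamma$, because $g$ is continuously differentiable on $I$. As before, choose $\gamma$ with $\xi_+=\xi_-$.

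By concavity, (7) holds with $\xi=h\xi_+$. Since $\xi_++\xi_-\ge\frac12\mu([s_0-t,s_0+t])$, a suitable $s_0$ gives $\xi\gtrsim(\eta\wedge\Delta)\kappa_g(\eta)$.

In both cases $P(\eta,\Delta)\lesssim\eta$, so Lemma B.3 yields $\mathfrak R(\rho_g)\gtrsim P(\eta,\Delta)$. ∎

### B.5 Proofs of Corollaries 4.2 and 4.3

*Corollary 4.2.* Let $J_j$ be the misfit for $\Pi_j$, with $J_j=0$ if $\Delta_j=0$. Choose $\tilde G$ to minimize $\max_jJ_j$ to within $1$. By Lemma B.1 and a union bound, with probability at least $1-\delta$, the left side of (3) is at most
$$
s_j=CL\log(2M/\delta)(\Gamma_j+\eta_j\wedge\Delta_j)
$$
for all $j$ and all $\pi,\pi'\in\Pi_j$. By nesting, it is then at most $\bar s_j=\min_{k\ge j}s_k$, which is nondecreasing in $j$.

Choose $k$ and $\tilde\pi\in\Pi_k$ to maximize $\tilde\rho_{\tilde\pi}-\bar s_k$ to within $\zeta$. For $\pi\in\Pi_j$,
$$
\rho_\pi-\rho_{\tilde\pi}\le\bar s_{j\vee k}+\bar s_j-\bar s_k+\zeta\le2s_j+\zeta.\qquad∎
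$$

*Corollary 4.3.* Run the learner with the empirical context distribution in place of $\mathbb P_X$. If the empirical diameter is zero, return any policy. The proof of Lemma B.2 does not require identically distributed observations. All upper bounds therefore hold conditionally on the contexts, for the empirical design.

Let $\zeta$ be the largest deviation between the empirical and population values of $\|\pi-\pi'\|_\lambda$, $\|\pi\|_\lambda$ and $F^\pi(t)$, over $\pi,\pi'\in\Pi$ and all $\lambda,t$. From Definition 2.2, the empirical versions of $\epsilon_\star$, $\eta$ and $\Delta$ exceed the population ones by at most $\zeta$. The two regrets differ by at most $2L\zeta$. By (8), the total additional cost is of order $\log(2n)\,\mathbb E\zeta$.

To bound $\mathbb E\zeta$, write $c_\lambda=\int_0^1\mathbf 1\{\beta\le\lambda/s\}\,ds$, and introduce potential rewards $Y(a)\sim G(\cdot\mid X,a)$. By Jensen's inequality, it suffices to control empirical deviations over the events
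$$
\{\pi(X)\ne\pi'(X),\ \beta(X,\pi(X))\le t\},\qquad\{\beta(X,\pi(X))\le t\},\qquad\{Y(\pi(X))\le t\}.
$$
On $n$ points, $\Pi$ has at most $(nK^2)^{d_\Pi}$ restrictions (Natarajan, 1989). Each of the three families thus has at most $T=(n+1)(nK^2)^{2d_\Pi}$ traces. The Vapnik–Chervonenkis inequality bounds the expected uniform deviation by $C\sqrt{\log(2T)/n}$, which gives the claim. ∎

## Appendix C Auxiliary Lemmas

**Lemma C.1.** *If $M\ge2$ laws have pairwise KL divergences at most $\frac18\log M$, then every test among them errs with probability at least $1/3$ under one of them.*

*Proof.* For $M\ge4$, Fano's inequality gives an error of at least $1-\frac18-\frac{\log2}{\log M}\ge\frac38$. For $M\le3$, Pinsker's inequality applied to two of the laws gives at least $\frac12\big(1-\sqrt{(\log3)/16}\big)>\frac13$. ∎

**Lemma C.2.** *Let $g:\mathbb R\to\mathbb R$ be convex or concave. For all real $b,u,v$,*
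$$
g(b+u+v)-g(b+v)\le g(b+u)-g(b)+(|u|\wedge|v|)\,\kappa_g(|u|\vee|v|).
$$
*If $g$ is concave, then also*
$$
g(b+u+v)-g(b+v)\le2\{g(b+u/2)-g(b)\}+(|u|\wedge2|v|)\,\kappa_g(|v|).
$$

*Proof.* In the first inequality, the difference of the two increments is
$$
\int_0^u\{g'(b+v+x)-g'(b+x)\}\,dx\le|u|\,\kappa_g(|v|).
$$
This difference is symmetric in $u$ and $v$, which proves the claim.

For the second, we may assume $u\ge0$ by reflection. The difference is now
$$
\int_0^u\{g'(b+v+x)-g'(b+x/2)\}\,dx.
$$
Since $g'$ is nonincreasing, the integrand can be positive only when $x<-2v$. For such $x$ the two arguments are at most $|v|$ apart, so the integrand is at most $\kappa_g(|v|)$. ∎
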